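# Hardness of Learning Random Convolutional Networks under a Fixed Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniely and Vardi proved that depth-2 networks with random weights are hard to learn when the input distribution is chosen after the weights. We ask whether it can be chosen before them, and settle this question for their convolutional networks with a Gaussian filter $\mathcal N(\mu,\Sigma)$. Let $m$ be the number of patches and let $\kappa=\|\Sigma^{-1/2}\mu\|$. Suppose that $m$ and $\kappa$ both tend to infinity, however slowly. Assuming local pseudorandom generators, for every $\delta>0$ we construct one input distribution, independent of the filter, on which no efficient algorithm reaches squared error $\frac14-\delta$. If either parameter is bounded, then every constant error is attainable in polynomial time under every fixed input distribution. Under a quantitative form of the assumption, the optimal exponent is $\min\{\kappa,\ln m\}$ up to a logarithmic factor. For centered filters, hardness returns at every vanishing error.

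## 1 Introduction

Worst-case lower bounds for learning neural networks use carefully designed weights, so one may hope that typical weights are easier. Daniely and Vardi [DV20] showed that typical weights do not suffice. They considered clipped sums of ReLUs, fully connected or convolutional, with normal, spherical, uniform or Bernoulli weights. They proved that reaching squared error $\frac1{10}$ is hard in each case.

Their reduction randomizes a hard network by a linear map and applies the inverse transpose to the inputs. The resulting input distribution is therefore tailored to the weights. The conclusion is that most networks have a hard distribution. A stronger conclusion would be that one distribution is hard for most networks.

The order matters. Daniely, Srebro and Vardi [DSV23b] showed that Xavier networks are learnable to any constant error when a distribution on the sphere of radius $\sqrt n$ is fixed first. This leaves open the possibility that all the hardness in [DV20] comes from the dependence between inputs and weights.

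We show that it does not, and we locate the boundary. We keep the convolutional architecture of [DV20], with its single filter, all-ones second layer and noiseless labels. For a fixed input distribution and any growing number of patches, we obtain the following picture.

| Filter distribution | Error $\frac1{10}$ | Any error $o(1)$ |
|---|---|---|
| $\mathcal N(\mu,\Sigma)$ with $\kappa\to\infty$ | hard, even at $\frac14-\delta$ | hard |
| $\mathcal N(0,\Sigma)$, or uniform on a sphere | polynomial time | hard |
| symmetric Bernoulli | hard | hard |
| uniform on a centered cube | open | hard |

A very small mean is enough for the first row. For example, one can shift each entry of a Xavier filter of size $t$ by $(\log t)/t$, far below its standard deviation $1/\sqrt t$. A standard Gaussian filter is also hard when it is followed by max-pooling and a fixed threshold. In the other direction, the second row shows that the Gaussian and spherical theorems of [DV20] cannot be extended to fixed distributions, even with inputs of unbounded norm.

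### Related work

**Hardness of learning neural networks.** Local pseudorandom generators were used in [DV21] to prove hardness for networks with designed weights. We borrow from that work the encoding of a predicate by one neuron per satisfying assignment. Hardness survives small random perturbations of the weights [DSV23a], but there the secret lies in the unperturbed weights. Our learner knows $\mu$ and $\Sigma$. The lattice-based bounds of [SZB21, LZZ24] have Gaussian inputs and a random hidden direction. They use label noise and a periodic link function, which a positive sum of ReLUs cannot express.

**Learning random neural networks.** The closest works are [DV20] and [DSV23b]. Statistical-query lower bounds are known for random networks of depth $\omega(\log n)$ [DGKP19, AAK21]. With Gaussian inputs, gradient descent learns an unclipped convolutional layer with non-overlapping patches [BG17]. We know of no earlier lower bound against all efficient algorithms for the networks of [DV20] with Gaussian weights and an independent input distribution.

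Section 2 sets up the model and Section 3 states the theorems. Section 4 explains the ideas, and Section 5 contains the proofs.

## 2 Preliminaries

### 2.1 The local pseudorandom generator assumption

A *random hyperedge* of arity $k$ in a set is a uniformly random sequence of $k$ distinct elements. Fix a predicate $P:\{\pm1\}^k\to\{0,1\}$. Goldreich's generator [Gol00] publishes $N^s$ independent random hyperedges $S$ in $[N]$, together with the bits $P(\psi_S)$ for a uniform seed $\psi\in\{\pm1\}^N$.

We call $P$ *$s$-secure* if no probabilistic polynomial-time algorithm, given the hyperedges, distinguishes these bits from uniform bits with advantage above $\frac13$ for all large $N$.

**Assumption 2.1.** For every integer $s\ge2$, some predicate is $s$-secure.

This is the assumption used in [DV21, DSV23a]. Our bounds on exponents need a quantitative version.

**Assumption 2.2.** There is an integer $C$ such that, for every integer $s\ge2$, some predicate of arity $Cs$ is $s$-secure.

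The XOR-MAJ conjecture of Applebaum and Lovett [AL16], as stated in [DV21, Section 2.2], gives this with $C=42$.

The results of [DV20] rest on the hardness of refuting random $K$-SAT. A cryptographic assumption is to be expected here, since hardness of learning with samplable targets and inputs is itself a source of one-way functions [BFKL93].

### 2.2 Learning random networks under a fixed distribution

An input $x=(x_1,\dots,x_m)$ consists of $m\le\mathrm{poly}(t)$ patches in $\mathbb R^t$, so its dimension is $n=tm$. The convolutional network (CNN) with filter $w\in\mathbb R^t$ is
$$h_w(x)=\Big[\sum_{j=1}^m[\langle w,x_j\rangle]_+\Big]_{[0,1]},$$
where $[\cdot]_+$ is the ReLU and $[\cdot]_{[0,1]}$ is clipping. In the fully-connected network, the $j$-th term is $[\langle w^j,x\rangle]_+$ for a separate vector $w^j\in\mathbb R^n$.

Fix a weight distribution and an input distribution $\mathcal D$. We draw $w$ and give the learner examples $(x,h_w(x))$, where the inputs $x\sim\mathcal D$ are i.i.d. and **independent of $w$**. The learner *achieves error $\varepsilon$* if, for all large dimensions, it outputs a hypothesis $h$ satisfying
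$$\mathbb E_{x\sim\mathcal D}\big(h(x)-h_w(x)\big)^2\le\varepsilon$$
with probability at least $\frac34$ over $w$, the examples and its coins. It is *efficient* if both it and $h$ run in polynomial time. The hypothesis may be improper, and in our lower bounds the learner may know $\mathcal D$. The constant hypothesis $\frac12$ always achieves error $\frac14$.

### 2.3 Notations and terminology

We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and use the standard bounds
$$u\le\varphi(u)/\bar\Phi(u)\le1+[u]_+ .\tag{1}$$
For a vector $z$, the operations $|z|$ and $\operatorname{sign}(z)$ act entrywise. Weight coordinates are numbered from $0$.

Parameter sequences such as $m,\mu,\Sigma,\varepsilon$ are assumed to be efficiently computable. As in [DV20], real numbers are treated as exact.

For $w\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite, put $\kappa=\|\Sigma^{-1/2}\mu\|$ and let $\lambda_{\min}$ be the least eigenvalue of $\Sigma$. There is an invertible $A$ with $\|A\|=\lambda_{\min}^{-1/2}$ and $Aw\sim\mathcal N(\kappa e_0,I)$. Since $\langle w,A^\top x\rangle=\langle Aw,x\rangle$, we may assume that $w\sim\mathcal N(\kappa e_0,I)$, at the cost of a factor $\lambda_{\min}^{-1/2}$ in the input norm. This change of variables is taken from [DV20]. We call the result the *standard form*.

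## 3 Results

### 3.1 Gaussian weights

Our main result gives one input distribution that defeats all efficient learners.

**Theorem 3.1.** Suppose Assumption 2.1 holds. Let $w\sim\mathcal N(\mu,\Sigma)$, with $\kappa\to\infty$ and $m\to\infty$ as $t\to\infty$. For all constants $\delta,\gamma>0$, there is an efficiently samplable distribution $\mathcal D$, supported on inputs of norm at most $t^\gamma/\sqrt{\lambda_{\min}}$, under which no efficient algorithm learns the CNN $h_w$ with error $\frac14-\delta$.

Both growth conditions are necessary, by the following unconditional theorem.

**Theorem 3.2.** Consider a convolutional or fully-connected network with $m$ hidden neurons, whose $q$ weights have joint distribution $\mathcal N(\mu,\Sigma)$. Let $L=\min\{\kappa,\ln m\}$. For every $\varepsilon\in(0,1)$, one algorithm achieves error $\varepsilon$ under every fixed $\mathcal D$ on $\mathbb R^n$. It uses
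$$(q+1)^{O((1+L)/\varepsilon^2)}$$
examples, and time polynomial in this number, $n$ and $m$.

Every constant error is also attainable in polynomial time if the filter is uniform on a centered sphere, or if the $m\le\mathrm{poly}(n)$ fully-connected neurons are independent and uniform on such a sphere.

**Corollary 3.1.** The learning problems in Theorems 3.2, 3.3, 3.5 and 3.6 of [DV20] are solvable in polynomial time when the input distribution is independent of the weights.

The dependence on $L$ is nearly optimal.

**Theorem 3.3.** Under Assumption 2.2, there are $c,L_0>0$ with the following property. Let $L\ge L_0$ be a constant, and let $w\sim\mathcal N(\mu,\Sigma)$ with $\min\{\kappa,\ln m\}\ge L$. For some efficiently samplable $\mathcal D$, no efficient algorithm learns the CNN $h_w$ with error $\frac1{10}$ from $t^{cL/\ln L}$ examples.

### 3.2 Centered filters

We next consider the filters of [DV20], normalized to have coordinates of variance one. Other scales, and $\mathcal N(0,\Sigma)$, follow by a linear change of the inputs.

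**Theorem 3.4.** Suppose Assumption 2.1 holds, let $m\to\infty$, and fix $\gamma>0$. Each statement below holds for the CNN $h_w$ under some efficiently samplable $\mathcal D$ supported on inputs of norm at most $t^\gamma$.

1. Let $\varepsilon(t)\to0$. Let $w$ be standard Gaussian, or uniform on $[-\sqrt3,\sqrt3]^t$, on $\{\pm1\}^t$, or on $\sqrt t\,\mathbb S^{t-1}$. Then no efficient algorithm achieves error $\varepsilon(t)$.
2. If $w$ is uniform on $\{\pm1\}^t$, no efficient algorithm achieves error $\frac1{10}$.
3. Suppose also that Assumption 2.2 holds. If $w$ is standard Gaussian and $\varepsilon$ is a small enough constant, no efficient algorithm achieves error $\varepsilon$ from $t^{c/(\varepsilon\ln(1/\varepsilon))}$ examples. Here $c>0$ does not depend on $\varepsilon$.

Thus, for centered Gaussian filters, every constant error is attainable and no vanishing error is. The positive half of this statement relies on the absence of a bias, as the next theorem shows.

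**Theorem 3.5.** Suppose Assumption 2.1 holds, let $m\to\infty$, and fix $\beta\in(0,\frac12)$. Let $w\sim\mathcal N(0,I_t)$. There is an efficiently samplable $\mathcal D$, with all patches in the unit ball, under which no efficient algorithm learns
$$x\mapsto\mathbf 1\big[\max_j\langle w,x_j\rangle>1\big]$$
with classification error $\frac12-\beta$.

**Open Questions.** A factor $\ln L$ separates the exponents in Theorems 3.2 and 3.3, and the dependence on $1/\varepsilon$ is known only up to a roughly quadratic gap. We do not know whether filters uniform on a centered cube are hard at constant error. Our lower bounds use weight sharing, so they also leave open the case of fully-connected Gaussian networks with large $\kappa$.

## 4 Main proof ideas

The signs of a centered Gaussian vector are uniform and independent of its magnitudes. We let the signs be the seed of the generator, and let the reduction sample the magnitudes itself. The inputs may depend on neither.

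Let $z$ consist of $k$ filter coordinates, and let $Q$ be a predicate. The usual encoding has one neuron $[\langle a,z\rangle-\theta]_+$ for each $a\in Q^{-1}(1)$. It works for $z\in\{\pm1\}^k$, but fails for Gaussian $z$. A neuron can fire when $a$ disagrees with $\operatorname{sign}(z)$ in a small coordinate. The label then depends on values of $Q$ at neighboring sign patterns, which the generator does not supply.

We hide these values by adding neurons. Let $\mathcal E$ be the set of all vectors in $\{0,\pm1\}^k$ with exactly one zero. Then
$$\max_{a\in Q^{-1}(1)\cup\mathcal E}\langle a,z\rangle=\|z\|_1-\big(1-Q(\operatorname{sign}z)\big)\min_i|z_i| .$$
The right side depends on the signs through a single bit. The same is true of the clipped sum at a suitable input scale: whenever a neuron with a wrong sign fires, a neuron from $\mathcal E$ already saturates the output.

For typical $z$, the term $\min_i|z_i|$ is small and the bit rarely matters. We therefore place $\theta$ far in the tail, at order $k\sqrt{\ln k}$. Conditioned on $\|z\|_1>\theta$, all coordinates are likely to be large, and the bit decides whether any neuron fires. Using $e^{O(k\ln k)}$ such gadgets per input balances the labels.

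The network has no bias, so $\theta$ must be a multiple of a filter coordinate $w_0$. It needs relative accuracy about $1/(k\ln k)$, and $w_0$ is predictable to relative accuracy $1/\kappa$. This explains both parameters in Theorem 3.3.

For the algorithm, we fix the input and view the network as a function of its weights. Homogeneity forces its sublevel sets to have Gaussian surface area $O(\sqrt{1+\kappa})$ on average. As in [KOS08], small surface area yields a low-degree approximation. It follows that the target is close to the span of a small number of independently drawn networks.

### Proof structure

Sections 5.1 and 5.2 construct the input distributions and reduce hardness to a lower bound on a conditional variance $V(w)$. Sections 5.3 and 5.4 bound this variance for each filter distribution. Section 5.5 proves Theorem 3.2 and can be read separately.

## 5 Proofs

### 5.1 The input distribution

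By decreasing $\gamma$, assume that $1/\gamma$ is an integer. Take $\gamma=1$ when no norm bound is claimed. Put
$$N=\lfloor t^{\gamma/3}\rfloor,\qquad R=N^2 .$$

A *scheme* specifies, efficiently for each large $t$:

- predicates $P_1,\dots,P_\ell$, of arities $k_1,\dots,k_\ell\ge1$;
- positive integers $r$ and $M$;
- a samplable distribution $\nu$ on $[-200k^2,200k^2]$, where $k=r\sum_ik_i$.

We require
$$4^kM\le\min\{m,N^{1/5}\}.\tag{2}$$

Fix disjoint blocks $I_1,\dots,I_\ell\subseteq\{1,\dots,t-1\}$ of size $N$. A *random tuple* $S$ is the concatenation of independent random hyperedges $S^{j,i}$, for $j\in[r]$ and $i\in[\ell]$, where $S^{j,i}$ has arity $k_i$ and lies in $I_i$. The tuple has length $k$ and may contain repeated indices. Define $Q:\{\pm1\}^k\to\{0,1\}$ by
$$Q\big((y^{j,i})_{j,i}\big)=\bigwedge_{j=1}^r\ \bigoplus_{i=1}^{\ell}P_i(y^{j,i}),$$
and put $p=2^{-r}$. The XOR lets one construction cover all predicates, in the spirit of Levin's universal one-way function [Lev87].

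To sample $x\sim\mathcal D$, draw $\rho\sim\nu$ and random tuples $S_1,\dots,S_M$, all independently. For each tuple $(i_1,\dots,i_k)$ and each $a\in Q^{-1}(1)\cup\mathcal E$, include the patch
$$R\,(a_1e_{i_1}+\dots+a_ke_{i_k}-\rho e_0).$$
This uses at most $(2^k+k2^{k-1})M\le4^kM\le m$ patches. Set the remaining patches to zero. By (2), for large $t$,
$$\|x\|\le N^{1/10}\cdot201k^2N^2\le N^3\le t^\gamma .$$

Write $\theta=\rho w_0$. For $z\in\mathbb R^k$ and a bit $b$, let
$$G(|z|,b)=\sum_{a\in\mathcal E}[\langle a,|z|\rangle-\theta]_++b\,[\|z\|_1-\theta]_+ .$$
For bits $b_1,\dots,b_M$, define the *simulated label*
$$Y(b_1,\dots,b_M)=\Big[R\sum_{l=1}^MG(|w_{S_l}|,b_l)\Big]_{[0,1]} .$$
Computing it requires no signs of block coordinates. Call $w$ *regular* if $|w_i|\ge1/R$ for every $i$ in every block.

**Lemma 5.1.** If $w$ is regular, then every input in the support of $\mathcal D$ satisfies $h_w(x)=Y(b_1,\dots,b_M)$ with $b_l=Q(\operatorname{sign}w_{S_l})$.

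*Proof.* Let $z=w_{S_l}$. The patches of $S_l$ contribute
$$R\sum_{a\in Q^{-1}(1)\cup\mathcal E}[\langle a,z\rangle-\theta]_+$$
to the network's sum. Since $\mathcal E$ is closed under sign changes, its part of this sum is unchanged when $z$ is replaced by $|z|$. The vector $a=\operatorname{sign}z$ is present exactly when $b_l=1$, and its inner product with $z$ is $\|z\|_1$.

The contribution therefore equals $R\,G(|z|,b_l)$, unless $\langle a,z\rangle>\theta$ for some $a\in Q^{-1}(1)$ other than $\operatorname{sign}z$. In that case, choose $i$ with $a_iz_i<0$ and replace $a_i$ by zero. This gives $a'\in\mathcal E$ with
$$\langle a',z\rangle-\theta=\langle a,z\rangle-\theta+|z_i|>1/R .$$
The part coming from $\mathcal E$ then exceeds $1$ in both sums, so $h_w(x)=Y=1$. ∎

### 5.2 Learning is harder than breaking the generator

Given $\theta$, call $z\in\mathbb R^k$

- *silent* if $\|z\|_1\le\theta$;
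- *live* if $\theta+1/R\le\|z\|_1\le\theta+\min_i|z_i|$.

For silent $z$, we have $G(|z|,b)=0$ for both bits. For live $z$, we have $G(|z|,0)=0$ and $G(|z|,1)\ge1/R$.

Suppose that every $w_{S_l}$ is silent or live, and that $J$ of them are live. Then $Y$ is the OR of the $J$ corresponding bits. If the bits are independent with mean $p$, the variance of $Y$ is
$$U=(1-p)^J-(1-p)^{2J}.$$
Set $U=0$ if some $w_{S_l}$ is neither silent nor live. Finally, let
$$V(w)=\mathbb E_{\rho,S_1,\dots,S_M}\,U .$$

**Lemma 5.2.** Let the filter distribution be efficiently samplable and invariant under sign changes of the block coordinates. Fix an integer $s\ge2$ and an $s$-secure predicate $P$. Suppose that, for all large $t$, the scheme includes $P$ and
$$\Pr_w\big[w\text{ is regular and }V(w)\ge\varepsilon+2N^{-1/4}\big]\ge0.9 .\tag{3}$$
Then no efficient algorithm achieves error $\varepsilon$ under $\mathcal D$ from $N^{s-1}$ examples. The same holds for the target $\mathbf 1[h_w>0]$.

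*Proof.* Suppose such a learner exists. We enforce its time bounds on all inputs and clip its predictions to $[0,1]$.

Given a challenge with seed length $N$, set $t=N^{3/\gamma}$. Choose $i$ with $P_i=P$, and identify $[N]$ with $I_i$. Sample a filter $\tilde w$. Generate $N^{s-1}$ training inputs and $N$ test inputs from $\mathcal D$, using a fresh challenge hyperedge whenever a hyperedge in $I_i$ is needed. By (2), this uses $(N^{s-1}+N)rM\le N^s$ hyperedges.

Compute each bit $b_l$ from the formula for $Q$. Use the challenge bits for the values of $P_i$, and the signs of $\tilde w$ for the other predicates. Label each input by $Y$, computed from $\tilde w$. Run the learner on the training set, and accept if its mean squared test error is at most $\varepsilon+N^{-1/4}$.

Suppose first that the challenge comes from a seed $\psi$. Let $w$ be $\tilde w$ with its signs on $I_i$ replaced by $\psi$. By sign invariance, $w$ has the filter distribution, and it is independent of all the inputs. If $w$ is regular, Lemma 5.1 shows that every label equals $h_w(x)$. Hence, with probability at least $\frac34-\frac1{10}$, the labels are correct and the learner succeeds. By Hoeffding's inequality, a deviation of $N^{-1/4}$ in the test error has probability at most $2e^{-2\sqrt N}$. We accept with probability at least $0.65-o(1)$.

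Suppose now that the challenge bits are uniform. Then the bits $b_l$ are independent with mean $p$, and are independent of $\tilde w$ and the inputs. Condition on $\tilde w$, the training set and the learner's coins. The test examples are i.i.d., and a prediction has expected squared error at least the conditional variance of the label. The expected test error is therefore at least $V(\tilde w)$. By (3) and Hoeffding's inequality, we accept with probability at most $0.1+o(1)$.

The advantage exceeds $\frac13$ for all large $N$, a contradiction. For the target $\mathbf 1[h_w>0]$, use the label $\mathbf 1[Y>0]$. It equals $Y$ whenever all tuples are silent or live, so the same variance bound applies. ∎

### 5.3 Hardness for Gaussian filters

Let $v(\theta)$ be the expectation of $U$ when $w_{S_1},\dots,w_{S_M}$ are replaced by independent $\mathcal N(0,I_k)$ vectors. Put
$$\tau=2+2\sqrt{\ln k},\qquad\theta_*=k\tau,\qquad T(\theta)=2^k\,\bar\Phi(\theta/\sqrt k).$$

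**Lemma 5.3.** For every $\delta>0$, there are $r$, $k_0$ and $\eta\in(0,1)$ with the following property. Let $k\ge k_0$ and $R\ge k$, and let $M$ be an integer within distance $1$ of $2^r\ln2/T(\theta_*)$. Then $M\le e^{O(k\ln k)}$, and
$$v(\theta)\ge\tfrac14-\delta\qquad\text{whenever }|\theta-\theta_*|\le\eta/\tau .$$

*Proof.* Fix $r$ and $\eta$, and let $k\to\infty$. All estimates are uniform in the allowed $\theta$ and $R$.

We have $T(\theta_*)\le2^ke^{-k\tau^2/2}\to0$. By (1), also $T(\theta_*)\ge e^{-O(k\ln k)}$, which bounds $M$. Again by (1), on the interval $[\theta_*-1,\theta_*+2]$,
$$\tau-1\le-(\ln T)'\le\tau+3 .\tag{4}$$
In particular, $e^{-3\eta}\le T(\theta)/T(\theta_*)\le e^{3\eta}$.

For $z\sim\mathcal N(0,I_k)$, let $\pi_1$ be the probability that $z$ is not silent, and let $\pi_2$ be the probability that it is live. A union bound over sign vectors gives $\pi_2\le\pi_1\le T(\theta)$.

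For a lower bound, consider the event
$$\theta+1/R\le\sum_iz_i\le\theta+1,\qquad\min_iz_i\ge1 .$$
Its $2^k$ reflections are disjoint and consist of live vectors. The first condition forces the average $\bar z$ to be at least $\tau-1$. The vector $(z_i-\bar z)_i$ is independent of $\bar z$, and its entries are centered Gaussians of variance at most $1$. Given the first condition, the second therefore fails with probability at most $ke^{-(\tau-2)^2/2}=1/k$. Using (4),
$$\begin{aligned}\pi_2&\ge(1-\tfrac1k)\big(T(\theta+1/R)-T(\theta+1)\big)\\&\ge(1-\tfrac1k)\big(e^{-(\tau+3)/k}-e^{-(\tau-1)}\big)T(\theta)=(1-o(1))\,T(\theta).\end{aligned}$$

Thus $M\pi_1$ and $M\pi_2$ both equal $\Lambda+o(1)$, where $\Lambda=2^r\ln2\cdot T(\theta)/T(\theta_*)$. By independence,
$$\begin{aligned}v(\theta)&=\big(1-\pi_1+(1-p)\pi_2\big)^M-\big(1-\pi_1+(1-p)^2\pi_2\big)^M\\&=e^{-p\Lambda}-e^{-(2-p)p\Lambda}+o(1).\end{aligned}$$
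Since $p\Lambda$ is within a factor $e^{3\eta}$ of $\ln2$, the main term tends to $\frac12-\frac14$ as $p,\eta\to0$. Choose $r$ and $\eta$ accordingly, and then choose $k_0$. ∎

All examples share one filter. The next lemma shows that this has little effect on the variance.

**Lemma 5.4.** Suppose the block coordinates are i.i.d. $\mathcal N(0,1)$ and independent of $w_0$. For every scheme, with probability $1-o(1)$, the filter is regular and
$$V(w)\ge\mathbb E_{\rho\sim\nu}\,v(\rho w_0)-2N^{-1/4}.$$

*Proof.* Regularity fails with probability at most $\ell N/R=o(1)$.

Fix $w_0$. An input uses $kM$ indices, and any two of them coincide with probability at most $1/N$. By (2), they are all distinct except with probability at most $(kM)^2/N\le N^{-3/5}$. When they are distinct, the expectation of $U$ over the block coordinates is $v(\rho w_0)$. Hence
$$\mathbb E[V\mid w_0]\ge\mathbb E_\rho\,v(\rho w_0)-N^{-3/5}.$$

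The conditional variance of $V$ is the average, over two independent inputs, of the covariance of their values of $U$. This covariance is zero if the inputs share no index, and is at most $1$ otherwise. So $\operatorname{Var}(V\mid w_0)\le N^{-3/5}$. By Chebyshev's inequality, a deviation of $N^{-1/4}$ has probability at most $N^{-1/10}$. ∎

#### 5.3.1 Proof of Theorem 3.1

Work in the standard form, so that $w_0\sim\mathcal N(\kappa,1)$. Take $r$ and $\eta$ from Lemma 5.3 with parameter $\delta/2$.

List all predicates as $P_1,P_2,\dots$, ordered by arity and then by truth table. Each value of $\ell$ determines $k$, and we choose $M$ as in Lemma 5.3. Let $\ell(t)$ be the largest value for which (2) holds and $k^2\le\kappa$. It is efficiently computable, because (2) forces $k=O(\log t)$. Every fixed $\ell$ meets both conditions for large $t$, so $\ell(t)\to\infty$ and $k\to\infty$.

Let $\rho$ be the constant $\theta_*/\kappa$. Then
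$$|\rho w_0-\theta_*|\le\frac{\tau}{k}\,|w_0-\kappa| .$$
Since $k/\tau^2\to\infty$, this is at most $\eta/\tau$ with probability $1-o(1)$. By Lemmas 5.3 and 5.4, condition (3) holds with $\varepsilon=\frac14-\delta$.

The distribution $\mathcal D$ is now fixed. Any efficient learner uses at most $N^{s-1}$ examples for some constant $s$. Assumption 2.1 gives an $s$-secure predicate, and the scheme includes it for all large $t$. Lemma 5.2 completes the proof. ∎

#### 5.3.2 Proof of Theorem 3.3

Work in the standard form, and take $r,\eta,k_0$ from Lemma 5.3 with $\delta=0.1$. Use a single $s$-secure predicate of arity $Cs$, so that $k=rCs$. Choose $M$ as in that lemma, and let $\rho=\theta_*/\kappa$.

For large $L$, we can choose $s=\Omega(L/\ln L)$, with $s\ge2$, such that
$$k\ge k_0,\qquad4^kM\le e^L,\qquad2k\tau^2/\eta\le L .$$
Then (2) holds for large $t$. With probability above $0.95$ we have $|w_0-\kappa|\le2$, which implies $|\rho w_0-\theta_*|\le\eta/\tau$ and hence $v(\rho w_0)\ge0.15$.

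By Lemma 5.4, condition (3) holds with $\varepsilon=\frac1{10}$. Lemma 5.2 rules out $N^{s-1}$ examples, and $N^{s-1}\ge t^{s/8}$ for large $t$. ∎

### 5.4 Hardness for centered filters

#### 5.4.1 Proof of Theorem 3.4

*Part 1.* Take $r=M=1$, and let $\nu$ be uniform on $[-200k,200k]$. Use the first $\ell$ predicates of the list, with $\ell$ as large as possible subject to (2) and
$$\frac{4^{-k}}{64000\,k}\ge\varepsilon+2N^{-1/4}.$$
Again $\ell\to\infty$.

For each of the four filter distributions and all large $t$, the following hold together with probability at least $0.9$:

- $w$ is regular;
- $|w_0|\in[\frac1{100},10]$;
- at least half of the coordinates of each block have magnitude in $[\frac12,2]$.

For the product distributions, this follows from Hoeffding's inequality and a union bound. For the sphere, write $w=\sqrt t\,g/\|g\|$ with $g$ standard Gaussian. Then use that $\|g\|/\sqrt t\to1$ in probability and that $\Pr[0.51\le|g_i|\le1.9]>0.55$.

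Fix such a $w$. With probability at least $4^{-k}$, all entries of $z=w_{S_1}$ have magnitude in $[\frac12,2]$. In that case $z$ is live for every
$$\theta\in\big[\|z\|_1-\tfrac12,\ \|z\|_1-\tfrac14\big]\subseteq[0,2k].$$
The variable $\theta=\rho w_0$ is uniform on an interval that contains $[0,2k]$ and has length at most $4000k$. So $z$ is live with probability at least $4^{-k}/(16000k)$, and then $U=\frac14$. This proves (3), and we conclude as in Theorem 3.1.

*Part 2.* Take $r=M=1$, take $\ell$ as large as (2) allows, and let $\rho=\pm(k-\frac12)$ with equal probability. Every $w\in\{\pm1\}^t$ is regular. With probability $\frac12$ we have $\theta=k-\frac12$, and then the tuple is live. Hence $V(w)\ge\frac18>\frac1{10}$, and Lemma 5.2 applies.

*Part 3.* Take $r,\eta,k_0$ from Lemma 5.3 with $\delta=0.1$. Use one $s$-secure predicate of arity $Cs$, choose $M$ as in that lemma, and let $\nu$ be uniform on $[-100\theta_*,100\theta_*]$.

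With probability above $0.95$, we have $|w_0|\in[\frac1{50},10]$. Then $\rho w_0$ is uniform on an interval that contains $[0,2\theta_*]$ and has length at most $2000\theta_*$. For $k\ge k_0$, this gives
$$\mathbb E_\rho\,v(\rho w_0)\ge\frac{0.15\,\eta}{1000\,k\tau^2}.$$
For small $\varepsilon$, we can choose $s=\Omega\big(1/(\varepsilon\ln(1/\varepsilon))\big)$ so that $k\ge k_0$ and the right side is at least $2\varepsilon$. Lemmas 5.4 and 5.2 then rule out $N^{s-1}=t^{\Omega(s)}$ examples. ∎

#### 5.4.2 Proof of Theorem 3.5

Number the filter coordinates from $1$, and adjoin a constant coordinate $w_0=1$. Use the scheme of Theorem 3.1 with $\delta=\beta^2$ and $\rho=\theta_*$, dropping the condition on $\kappa$. Now $\theta=\theta_*$ always. By Lemmas 5.2–5.4, no efficient algorithm learns $\mathbf 1[h_w>0]$ with squared error $\frac14-\beta^2$.

Delete coordinate $0$ from each patch and divide the patch by $R\theta_*$. The new patches have norm at most $k/\theta_*\le1$, and the label becomes $\mathbf 1[\max_j\langle w,x_j\rangle>1]$.

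Given a classifier with error at most $\frac12-\beta$, predict $\frac12+\beta$ when it outputs $1$ and $\frac12-\beta$ otherwise. The squared error is at most $\frac14-\beta^2$, a contradiction. ∎

### 5.5 Learning under a fixed distribution

Let $K\subseteq\mathbb R^d$ be a convex polyhedron with nonempty interior. Its Gaussian surface area $\operatorname{surf}(K)$ is the integral of the standard Gaussian density over its boundary. If the interior is empty, set $\operatorname{surf}(K)=0$. For $z\sim\mathcal N(0,I_d)$, let
$$\operatorname{Inf}(K)=\mathbb E\big[\mathbf 1_K(z)(d-\|z\|^2)\big].$$
This is the total convex influence of [DNS22].

Call $z'=z\cos\alpha+g\sin\alpha$ an *$\alpha$-perturbation* of $z$, where $g$ is an independent standard Gaussian and $0\le\alpha\le\frac\pi2$. Ledoux's inequality [Led94] (see also [KOS08]) states that $\Pr[z\in K,\ z'\notin K]\le\alpha\operatorname{surf}(K)/\sqrt{2\pi}$. In particular,
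$$\Pr[\mathbf 1_K(z)\ne\mathbf 1_K(z')]\le\alpha\operatorname{surf}(K).\tag{5}$$

Part 1 of the next lemma, and the prism argument in its proof, are due to Nazarov [Naz03, KOS08]. A bound on surface area in terms of influence and inradius appears in [NP25]. Part 2 needs no condition on the inradius.

**Lemma 5.5.** Let $K$ be a convex polyhedron.

1. If $K$ has at most $m$ facets, then $\operatorname{surf}(K)\le2+\sqrt{2\ln m}$.
2. In all cases, $\operatorname{surf}(K)^2\le2+2\operatorname{Inf}(K)$.

*Proof.* We may assume that $K$ has nonempty interior. Let facet $i$ lie in the hyperplane $\langle u_i,z\rangle=c_i$, where $u_i$ is its outer unit normal. Its surface area is $\sigma_i=\varphi(c_i)g_i$, where $g_i\le1$ is its $(d-1)$-dimensional Gaussian measure.

Extend the relative interior of each facet along the open ray in direction $u_i$. The resulting prisms are disjoint, because the nearest point of $K$ to any point is unique. So $\sum_ig_i\bar\Phi(c_i)\le1$, and (1) gives
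$$\sum_i\frac{\sigma_i}{1+[c_i]_+}\le1.\tag{6}$$
Facets with $c_i\le\sqrt{2\ln m}$ thus contribute at most $1+\sqrt{2\ln m}$. The others contribute at most $m\varphi(\sqrt{2\ln m})\le1$. This proves part 1.

The divergence theorem gives $\operatorname{Inf}(K)=\sum_ic_i\sigma_i$. For $c<0$ we have $|c|\varphi(c)\le\frac14\le\frac12\bar\Phi(c)$, so $\sum_{c_i<0}|c_i|\sigma_i\le\frac12$. By (6) and Cauchy–Schwarz,
$$\operatorname{surf}(K)^2\le\sum_i(1+[c_i]_+)\sigma_i\le\operatorname{surf}(K)+\operatorname{Inf}(K)+\tfrac12 .$$
Part 2 follows from $\operatorname{surf}(K)\le\frac12(\operatorname{surf}(K)^2+1)$. ∎

Fix an input $x$ and pass to the standard form. In both architectures, $h_w(x)=F(w):=\min\{1,f(w)\}$, where
$$f(w)=\sum_{j=1}^m[\langle a_j,w\rangle]_+$$
for some vectors $a_j\in\mathbb R^q$. Put $\Gamma=\min\{1+\sqrt{2\kappa+6},\ 2+\sqrt{2\ln m}\}$.

**Lemma 5.6.** Let $w\sim\mathcal N(\kappa e_0,I_q)$. For $D\ge1$, let $F_{\le D}$ be the $L^2$ projection of $F$ onto polynomials of degree at most $D$. Then
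$$\mathbb E(F-F_{\le D})^2\le4\Gamma/\sqrt D .$$

*Proof.* Let $w'-\kappa e_0$ be an $\alpha$-perturbation of $w-\kappa e_0$. We first show that
$$\mathbb E\big|e^{-f(w)}-e^{-f(w')}\big|\le\alpha\Gamma.\tag{7}$$

For independent standard exponential variables $\xi_1,\dots,\xi_m$,
$$e^{-f(w)}=\Pr_\xi\big[\langle a_j,w\rangle\le\xi_j\text{ for all }j\big].$$
So $e^{-f}$ is an average of indicators of polyhedra with at most $m$ facets. By (5) and Lemma 5.5, the left side of (7) is at most $\alpha(2+\sqrt{2\ln m})$.

For the other bound, write $w=(w_0,z)$ and let $\xi$ be a single standard exponential variable. Then $e^{-f(w)}=\Pr_\xi[f(w)\le\xi]$. Consider the random polyhedron $K=\{z:f(w_0,z)\le\xi\}$. By homogeneity, for every $u>0$,
$$\Pr[f(w_0,z/u)\le\xi]=\Pr[f(uw_0,z)\le u\xi].$$
Differentiate at $u=1$, by differentiating the densities of $z/u$, $uw_0$ and $u\xi$ under the integral. Their logarithmic derivatives are $q-1-\|z\|^2$, $w_0(w_0-\kappa)-1$ and $\xi-1$, respectively. We obtain
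$$\mathbb E\operatorname{Inf}(K)=\mathbb E\big[\mathbf 1_K(z)\big(w_0(w_0-\kappa)+\xi-2\big)\big]\le\mathbb E|w_0(w_0-\kappa)|+1\le\kappa+2 .$$
By Lemma 5.5 and Jensen's inequality, $\mathbb E\operatorname{surf}(K)\le\sqrt{2\kappa+6}$. Perturbing $z$ therefore changes $e^{-f}$ by at most $\alpha\sqrt{2\kappa+6}$ in expectation.

With the other coordinates and $\xi$ fixed, the set of $w_0$ satisfying $f\le\xi$ is an interval, whose surface area is at most $1$. Perturbing $w_0$ thus adds at most $\alpha$. This proves (7).

For $a,b\ge0$ we have $|\min\{1,a\}-\min\{1,b\}|\le e\,|e^{-a}-e^{-b}|$. Since $F$ takes values in $[0,1]$, its Hermite components $F_j$ satisfy
$$\sum_j(1-\cos^j\alpha)\,\mathbb EF_j^2=\tfrac12\,\mathbb E\big(F(w)-F(w')\big)^2\le\tfrac e2\,\alpha\Gamma .$$
Take $\alpha=D^{-1/2}$. Then $\cos^j\alpha\le e^{-1/2}$ for $j>D$, and the lemma follows because $e/(2-2e^{-1/2})<4$. ∎

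#### 5.5.1 Proof of Theorem 3.2

We use the following consequence of [GKKW02, Theorem 11.3]. Let the target be bounded by $1$ in absolute value, and let $\mathcal F$ be a linear space of functions of dimension at most $B$. Fit $\mathcal F$ by least squares to $n'$ noiseless examples, and truncate the result to $[-1,1]$. Under any input distribution, the expected squared error is at most
$$O\big(B(1+\ln n')/n'\big)+8\inf_{g\in\mathcal F}\mathbb E(g-\text{target})^2 .$$

Put
$$\varepsilon'=\varepsilon/200,\qquad D=\lceil(4\Gamma/\varepsilon')^2\rceil,\qquad B=\lceil(q+1)^D/\varepsilon'\rceil .$$
The algorithm draws independent weights $w^{(1)},\dots,w^{(B)}$ from the weight distribution. It then runs truncated least squares over the span of the networks $h_{w^{(i)}}$. This is the random features method [RR08].

Let $\mathcal K(w,w')=\sum_HH(w)H(w')$, where $H$ ranges over an orthonormal basis of the polynomials of degree at most $D$. The basis has at most $(q+1)^D$ elements. The span contains the function
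$$g_w=\frac1B\sum_{i=1}^B\mathcal K(w,w^{(i)})\,h_{w^{(i)}} .$$
For fixed $w$ and $x$, the mean of $g_w(x)$ is $F_{\le D}(w)$, and its variance is at most $\mathcal K(w,w)/B$. Also, $\mathbb E_w\mathcal K(w,w)\le(q+1)^D$. By Lemma 5.6, for every $x$,
$$\mathbb E_{w,w^{(1)},\dots,w^{(B)}}\big(g_w(x)-h_w(x)\big)^2\le2\varepsilon' .$$

Since $\mathcal D$ does not depend on $w$, we may average this bound over $x\sim\mathcal D$. With $n'=\mathrm{poly}(B,1/\varepsilon)$ examples, the algorithm has expected error at most $16\varepsilon'+\varepsilon/10<\varepsilon/4$. By Markov's inequality, its error is at most $\varepsilon$ with probability at least $\frac34$. The stated complexity follows from $\Gamma^2=O(1+L)$.

For spherical weights in dimension $d$, write each weight vector as a centered Gaussian vector multiplied by $\chi_j=\sqrt d/\|g_j\|$, where $g_j$ is the underlying standard Gaussian. This multiplies hidden neuron $j$ by $\chi_j$. On every input, the clipped output changes by at most $\min\{1,\max_j|\chi_j-1|\}$. That quantity tends to zero in $L^2$ when $m\le\mathrm{poly}(d)$. The same Gaussian features therefore have approximation error $2\varepsilon'+o(1)$, and the argument above applies for every constant $\varepsilon$. ∎

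## References

- [AAK21] N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. ALT, 2021.
- [AL16] B. Applebaum, S. Lovett. Algebraic attacks against random local functions and their countermeasures. STOC, 2016.
- [BFKL93] A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO, 1993.
- [BG17] A. Brutzkus, A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. arXiv:1702.07966.
- [DGKP19] A. Das, S. Gollapudi, R. Kumar, R. Panigrahy. On the learnability of deep random networks. arXiv:1904.03866.
- [DNS22] A. De, S. Nadimpalli, R. Servedio. Convex influences. ITCS, 2022.
- [DSV23a] A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. arXiv:2302.07426.
- [DSV23b] A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508.
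- [DV20] A. Daniely, G. Vardi. Hardness of learning neural networks with natural weights. arXiv:2006.03177.
- [DV21] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. arXiv:2101.08303.
- [GKKW02] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- [Gol00] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.
- [KOS08] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.
- [Led94] M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.* 118, 1994.
- [Lev87] L. Levin. One-way functions and pseudorandom generators. *Combinatorica* 7, 1987.
- [LZZ24] S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477.
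- [Naz03] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, LNM 1807, 2003.
- [NP25] S. Nadimpalli, C. Pascale. On the maximal Gaussian perimeter of convex sets, revisited. arXiv:2508.20079.
- [RR08] A. Rahimi, B. Recht. Weighted sums of random kitchen sinks. NIPS, 2008.
- [SZB21] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
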